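\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\X}{\bm X}
\newcommand{\Y}{\bm Y}
\newcommand{\al}{\bm\alpha}
\newcommand{\ep}{\bm\epsilon}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\bw}{\bm w}
\newcommand{\be}{\bm e}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\bth}{\bm\theta}
\newcommand{\G}{\mathcal G}

\title{\bf The Critical Panel Length for Homogeneity Pursuit with Sparse Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent groups and sparse coefficients both help to compensate for a short panel, but each is harder to find when the other is unknown. Zhu, Jin and Han (2026) recover both when the panel is long enough for every individual to be fitted separately. We determine how long it has to be. Suppose that the design and errors are Gaussian, each of boundedly many groups has at least $n$ members, and the group coefficients are $s$-sparse vectors in $\mathbb R^p$ at mutual distance at least $\Delta$. Let $T^*$ solve
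\[
\Delta^2/\sigma^2=2\,(p/s)^{2s/(nT^*)}\bigl(2n^{2/T^*}-1\bigr)-2 .
\]
With $(1+\delta)T^*$ periods, a joint screening and grouping procedure recovers the number of groups and every membership with probability tending to one. With $(1-\delta)T^*$ periods, every procedure fails with probability tending to one in the worst case. The threshold holds for weak and strong separation, for bounded and growing panel length, and in regimes where $p$ far exceeds the total sample size. It needs no minimal signal condition. We also treat deterministic designs with sub-Gaussian errors, and obtain the oracle property for coefficients smaller by a factor $\sqrt n$ than individual fitting requires.
\end{abstract}

\section{Introduction}\label{sec:intro}
Many panels follow a large number of individuals for only a few periods and record many covariates. A separate regression for each individual is then out of reach, while a single pooled regression hides the differences among them. Two structural assumptions help. Individuals may fall into a few latent groups with common coefficients, and each group may depend on few covariates. These structures are entangled: the groups are needed to identify the relevant covariates, and the covariates are needed to identify the groups. It is therefore natural to ask how many periods are required to recover the groups.

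Latent groups in panels have been widely studied. \citet{LN} and \citet{BM} estimated them by least squares clustering, and \citet{SSP} by the Classifier-Lasso. The same model is known in machine learning as mixed linear regression with batches. \citet{Kong} and \citet{Jain} gave efficient algorithms for it that work with small batches. They did not use sparsity, so their total sample size is at least of the order of the dimension $p$.

Groups and sparsity were treated together by \citet{Huang}, using penalized $K$-regression, and by \citet{WZ}, using doubly penalized least squares. Our starting point is \citet{ZJH}, who cluster SCAD estimators fitted to each of $N$ individuals over $T$ periods. Their main results (Proposition 2 and Theorems 2 and 3) state that the partition, the oracle estimators and the number of groups are recovered with probability tending to one. They assume bounded sparsity, bounded coefficients, a fixed separation between groups, $p=O((NT)^{a_1})$ with $a_1<1$, $\log N=o(T)$, and nonzero coefficients of larger order than $\sqrt{\log p/T}$. In particular, they need $T\gg\log N+\log p$.

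Sharp thresholds are known in related models. \citet{Ndaoud} and \citet{CY} found the exact recovery threshold for Gaussian mixtures without sparsity. For sparse mixtures, \citet{EGV} obtained recovery conditions up to logarithmic factors. For a single regression with a binary $s$-sparse signal of squared norm $h\sigma^2$, \citet{RXZ} found an all-or-nothing transition at sample size $2s\log(p/s)/\log(1+h)$, when $h$ is large and $s\le p^{1/2-c}$. \citet{RPR} found the sharp cost of an unknown support in dating a common mean break. To our knowledge, no sharp threshold has been published for latent groups in sparse high-dimensional regression.

In this paper, we find that threshold. Let $n$ be a lower bound on the group sizes and $\Delta$ a lower bound on the distances between group coefficients. Under a Gaussian design and the growth conditions of Section~\ref{sec:ass}, the minimax probability of failure jumps from one to zero as $T$ crosses the solution $T^*$ of
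\begin{equation}\label{eq:Tstar}
\frac{\Delta^2}{\sigma^2}=2\Bigl(\frac ps\Bigr)^{2s/(nT^*)}\bigl(2n^{2/T^*}-1\bigr)-2 .
\end{equation}
For example, if $\Delta/\sigma$ is fixed and $s\log(p/s)=o(n\log n)$, then $T^*\sim2\log n/\log\{1+\Delta^2/(4\sigma^2)\}$. This can be far smaller than $s$ and than $\log p$. The threshold is attained by a procedure that we call Joint Screening and Grouping (JSG). It does not use $\Delta$ or the number of groups, but it does use $\sigma$, $s$ and $n$. It involves a combinatorial search, which takes polynomial time when $s$ is bounded.

The formula has a simple interpretation. Part of each coefficient vector may be too diffuse to estimate even from the whole group. That part both inflates the noise and reduces the usable separation. Our upper bound rests on showing that a support chosen jointly for all groups keeps both losses at their minimax values. Our lower bound combines one strong coordinate with many weak ones and measures what can be learned about the latter by the overlap of two posterior draws. Both of these devices appear in \citet{RPR} for Gaussian means, where the posterior factorizes over blocks of coordinates. In regression it does not, and a different overlap bound is needed.

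Section~\ref{sec:model} sets out the model and Section~\ref{sec:proc} describes JSG. Section~\ref{sec:asym} states the results and Section~\ref{sec:concl} concludes. All proofs are in the Supplementary Material at the end of the paper.

\section{Models}\label{sec:model}
For $i=1,\ldots,N$ we observe $\Y_i\in\mathbb R^T$ and $\X_i\in\mathbb R^{T\times p}$. There is an unknown partition $\G=\{G_1,\ldots,G_{K_0}\}$ of the individuals such that
\begin{equation}\label{eq:model}
\Y_i=\X_i\al_k+\ep_i,\qquad i\in G_k,\quad k=1,\ldots,K_0 .
\end{equation}
The parameter space $\Theta$ consists of all $K_0\ge1$, partitions and coefficient vectors with
\[
|G_k|\ge n,\qquad \|\al_k\|_0\le s,\qquad \|\al_k-\al_l\|\ge\Delta\quad(k\ne l),
\]
where $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_0$ counts nonzero entries. The supports may differ across groups. The nonzero coefficients may be arbitrarily small or large. We suppose that $N\le\bar Kn$ for a fixed integer $\bar K$, so that $K_0\le\bar K$.

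The difficulty of the problem is described by
\[
L=\log\frac ps,\quad a=\frac{2\log n}{T},\quad b=\frac{2sL}{nT},\quad \lambda=a+b,\quad \Lambda=\frac{nT\lambda}{2}=n\log n+sL,
\]
and by the function $F(a,b)=4e^{a+b}-2e^b-2$. As $T$ runs through $(0,\infty)$, $F(a,b)$ decreases strictly from $\infty$ to $0$. The critical length $T^*$ in \eqref{eq:Tstar} is the value at which it equals $\Delta^2/\sigma^2$.

\section{Estimation Procedure}\label{sec:proc}
We divide the responses by $\sigma$, so that $\sigma=1$ in this section. JSG has one tuning constant $\eta\in(0,1/4]$. Put
\[
\xi=\eta/5,\qquad J=\lceil6/\xi\rceil,\qquad q=\bar Ks,\qquad H=e^{b+\eta\lambda},\qquad \omega=\sqrt{(n+s)\Lambda}.
\]

\subsection{Sample Splitting}
Assign the individuals independently and uniformly to $J$ folds. We perform one \emph{run} for each pair of distinct folds. In a run, these two folds are held out, one further fold $I'$ is used for grouping, and the union $I$ of the remaining folds is used for screening. Classifying held-out units from a preliminary fit is a familiar route to exact recovery; see \citet{GMZZ}.

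\subsection{Joint Screening}
For labels $z\in\{1,\ldots,\bar K\}^I$ and $S\subseteq\{1,\ldots,p\}$ with $|S|\le q$, define
\begin{equation}\label{eq:screen}
\Psi(z,S)=\sum_{l=1}^{\bar K}\ \min_{\substack{\supp(\bu)\subseteq S\\ \tau\ge1}}\ \sum_{i\in I:\,z_i=l}\Bigl\{\frac T2\log\tau+\frac{\|\Y_i-\X_i\bu\|^2}{2\tau}\Bigr\}+(1+\xi)L|S| .
\end{equation}
Let $(\hat z,\hat S)$ be a minimizer. Only $\hat S$ is retained. This is a complexity-penalized likelihood in the spirit of \citet{BC}. Two features matter for the sharp constant: each cluster has its own variance, and a covariate is charged only once, however many clusters use it.

\subsection{Grouping}
Let $\mathcal U=\{\bu:\supp(\bu)\subseteq\hat S\}$. Choose $\hat K$ and $\hat\bu_1,\ldots,\hat\bu_{\hat K}$ to minimize
\begin{equation}\label{eq:group}
\sum_{i\in I'}\min_{l\le K}\|\Y_i-\X_i\bu_l\|^2+KH\omega,\qquad 1\le K\le\bar K,\quad \bu_1,\ldots,\bu_K\in\mathcal U .
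\end{equation}
Give each held-out individual a label $l$ that minimizes $\|\Y_i-\X_i\hat\bu_l\|$. After all runs, join two individuals if some run gave them the same label. The connected components form the estimated partition $\hat\G$.

For deterministic designs we use \emph{JSG without screening}. Here $J=3$, $H=1$, the screening step is omitted, $\mathcal U$ is the set of all $s$-sparse vectors, and $\omega$ is chosen as in Theorem~\ref{thm:fixed}.

\subsection{Re-estimation of Coefficients}
For a set $G$ of individuals, let $\X_G$ and $\Y_G$ be their stacked data. For each $G\in\hat\G$, take
\begin{equation}\label{eq:refit}
\hat\al_G\in\operatorname*{arg\,min}_{\|\bu\|_0\le s}\ \|\Y_G-\X_G\bu\|^2+33\|\bu\|_0\log p .
\end{equation}

\subsection{Computation}
When $s$ is bounded, as in \citet{ZJH}, all steps take a number of real operations that is polynomial in $N$, $T$ and $p$. The argument is that of \citet{IKI} for $K$-means. There are polynomially many supports. Given the supports, the loss of an individual in a cluster is linear in $(\log\tau,1/\tau,\bu/\tau,\bu\bu^\top/\tau)$, with $\tau=1$ in \eqref{eq:group}. Some optimal labelling sends every individual to the first cluster of smallest loss. It is thus determined by the signs of at most $N\bar K^2$ linear forms in a space of bounded dimension, and these sign patterns can be listed in polynomial time \citep{EOS}. Given labels and supports, only least squares fits remain. The degree of the polynomial is large, so JSG is a theoretical benchmark and not a practical competitor.

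\section{Asymptotic Properties}\label{sec:asym}
\subsection{Notation}
Limits are taken as $n\to\infty$. The quantities $N,T,p,s,\Delta,\sigma$ may depend on $n$, and $T\ge1$ may stay bounded. We write $x\ll y$ for $x=o(y)$. For a vector $\bu$, let $\bu_S$ be $\bu$ with its entries outside $S$ set to zero. Let $S_k=\supp(\al_k)$, and let $\beta_{\min}$ be the smallest absolute value of a nonzero coefficient. The oracle estimator $\hat\al_k^o$ is the least squares fit on the true group $G_k$ and the true support $S_k$. The event $\{\hat\G=\G\}$ means that both the number of groups and all memberships are correct.

\subsection{Assumptions}\label{sec:ass}
\textbf{Assumption 1:} $N\le\bar Kn$ with $\bar K$ fixed, $s\ge1$, and $p/s\to\infty$.

\textbf{Assumption 2:} The entries of the $\X_i$ are $N(0,1)$, the entries of the $\ep_i$ are $N(0,\sigma^2)$, and all of them are independent.

\textbf{Assumption 3:} $N=2n$ or $N\ge3n$. In addition, either (i) $sL=o(n\log n)$, or (ii) $s\to\infty$ and $s\le n(p/s)^{o(1)}$.

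\textbf{Assumption 4:} The $\X_i$ are deterministic. The $\ep_i$ are independent, and the stacked vector $\ep$ satisfies
\begin{equation}\label{eq:subg}
P(|\bm f^\top\ep|>\sigma\|\bm f\|x)\le2e^{-x^2/2}\qquad\text{for all }\bm f\text{ and }x>0 .
\end{equation}
There are $\kappa,\bar\kappa>0$, possibly depending on $n$, such that for all $2s$-sparse $\bu$, all $i$, and all subsets $G$ of a true group with $|G|\ge n/(6\bar K)$,
\[
\|\X_i\bu\|^2\le\bar\kappa T\|\bu\|^2,\qquad \|\X_G\bu\|^2\ge\kappa nT\|\bu\|^2 .
\]

Assumption 3 is used only for the lower bound. Its first part allows two groups of size exactly $n$. Condition (ii) holds whenever $s\to\infty$ and $s=O(n)$, however large $p$ is. Assumption 4 is an alternative to Assumption 2. Its lower eigenvalue bound concerns only pooled designs.

\subsection{Main Results}
\begin{proposition}\label{prop:screen}
Suppose that Assumptions 1 and 2 hold and $s=o(nT)$. With probability tending to one, uniformly over $\Theta$, every run satisfies
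\begin{equation}\label{eq:hidden}
\|(\al_k)_{\hat S^c}\|^2\le(H-1)\sigma^2,\qquad \|(\al_k-\al_l)_{\hat S^c}\|^2\le2(H-1)\sigma^2\qquad\text{for all }k,l .
\end{equation}
\end{proposition}

Proposition~\ref{prop:screen} allows screening to miss most of the relevant covariates, but limits the damage. The error variance grows by a factor of at most $H$, and each squared separation falls by at most $2(H-1)\sigma^2$. The triangle inequality applied to the first bound would give $4$ in place of $2$, which is not enough for the sharp threshold.

\begin{theorem}\label{thm:upper}
Suppose that Assumptions 1 and 2 hold and $s=o(nT)$. Fix $\delta\in(0,1)$. If $T\ge(1+\delta)T^*$, then JSG with $\eta=\delta/4$ satisfies
\[
\sup_\Theta P(\hat\G\ne\G)\to0 .
\]
\end{theorem}

The condition $s=o(nT)$ only asks that the sparsity be small relative to the pooled sample size of a group. The next theorem shows that $T^*$ cannot be lowered.

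\begin{theorem}\label{thm:lower}
Suppose that Assumptions 1--3 hold. Fix $\delta\in(0,1)$. If $T\le(1-\delta)T^*$, then
\[
\inf_{\tilde\G}\sup_\Theta P(\tilde\G\ne\G)\to1,
\]
where the infimum is over all estimators, including those that are given $K_0$.
\end{theorem}

Theorems~\ref{thm:upper} and \ref{thm:lower} identify $T^*$ as the critical panel length. Three special cases follow from $F(a,0)\le F(a,b)\le F(\lambda,0)$, from $F(a,b)\ge2(e^\lambda-1)$, and from $F(a,b)\sim4a+2b$ as $\lambda\to0$:
\begin{equation}\label{eq:cases}
T^*\sim
\begin{cases}
\dfrac{2\log n}{\log\{1+\Delta^2/(4\sigma^2)\}}, & \text{if } sL=o(n\log n),\\[3mm]
\dfrac{\sigma^2}{\Delta^2}\Bigl(8\log n+\dfrac{4sL}{n}\Bigr), & \text{if } \Delta/\sigma\to0,\\[3mm]
\dfrac{\log n+sL/n}{\log(\Delta/\sigma)}, & \text{if } \Delta/\sigma\to\infty .
\end{cases}
\end{equation}
Thus the dimension costs nothing to first order until $sL$ reaches the order $n\log n$. Beyond that point, the weight of $sL/n$ relative to $\log n$ is one half under weak separation and one under strong separation.

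We next turn to deterministic designs. Let $D_X=\sigma^{-1}\min_{k\ne l}\min_{i\in G_k}\|\X_i(\al_k-\al_l)\|$, with $D_X=\infty$ if $K_0=1$.

\begin{theorem}\label{thm:fixed}
Suppose that Assumptions 1 and 4 hold, that $D_X^2\ge(8+\delta)\log n$ for a fixed $\delta>0$, and that
\[
n+sL\ll\omega\ll(\kappa/\bar\kappa)\,nD_X^2 .
\]
Then JSG without screening satisfies $P(\hat\G=\G)\to1$.
\end{theorem}

The constant $8$ agrees with the second line of \eqref{eq:cases}. The assumptions of \citet{ZJH} imply Assumption 4, after rescaling $\sigma$, with $\kappa$ and $\bar\kappa$ of constant order. In their setting, $D_X^2$ is of order $T$ whenever the individual designs are nondegenerate in the directions $\al_k-\al_l$. Theorem~\ref{thm:fixed} then replaces their requirement $T\gg\log N+\log p$ by $T\ge C\log N$ for a constant $C$, together with $T\gg(\log p)/N$. It also dispenses with their bounds on the coefficients and with $p=O((NT)^{a_1})$.

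\begin{theorem}\label{thm:oracle}
Suppose that the conditions of Theorem~\ref{thm:fixed} hold. Alternatively, suppose that those of Theorem~\ref{thm:upper} hold with $sL=o(nT)$, and put $\kappa=1/2$. If $\beta_{\min}^2\ge132\,\sigma^2\log p/(\kappa nT)$, then
\[
P\bigl(\hat\G=\G\ \text{ and }\ \hat\al_{G_k}=\hat\al_k^o,\ k=1,\ldots,K_0\bigr)\to1 .
\]
\end{theorem}

Theorem~\ref{thm:oracle} delivers the three conclusions of \citet{ZJH} together: the number of groups, the partition and the oracle estimators. The signal condition is weakened from $\beta_{\min}\gg\sqrt{\log p/T}$ to the pooled order $\sqrt{\log p/(nT)}$. Once the partition is recovered, its proof is a standard best subset argument; compare \citet{Wain}.

\section{Conclusion}\label{sec:concl}
We have found, in closed form, the panel length at which latent groups with sparse coefficients become exactly recoverable. Recovery at this length requires neither a consistent fit for any individual nor consistent variable selection for any group. The sharp constant is proved for standard Gaussian designs. Outside Assumption 3, for instance when $s$ is bounded and $\log p$ is at least of order $n\log n$, we have shown only that $T^*$ is sufficient. Other questions left open are the constant for correlated designs, adaptation to $\sigma$ and $s$, and the threshold for polynomial-time procedures when $s$ grows.

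\appendix
\section{Supplementary Material}
We take $\sigma=1$ and write $\phi_\tau$ for the $N(0,\tau)$ density. Constants $C$ depend only on $\bar K$ and $\eta$, and $n$ is large. By Chebyshev's inequality, with probability tending to one every fold contains between $|G_k|/(2J)$ and $2|G_k|/J$ members of each $G_k$. In the upper bounds we condition on such folds. Then $|G_k\cap I'|\ge n/(2J)$ and, when screening is used, $|G_k\cap I|\ge(1-\xi)n$. The number of runs is bounded, so it suffices to study one.

We use two standard facts. First, let $\be$ satisfy \eqref{eq:subg} with $\sigma^2$ replaced by $H$, and let $\bm P$ be an orthogonal projection of rank $r$. A $1/2$-net of the unit sphere of its range gives
\begin{equation}\label{eq:proj}
P(\|\bm P\be\|^2>4Hx^2)\le2\cdot5^re^{-x^2/2}.
\end{equation}
Second, for $m\ge r$, all singular values of an $m\times r$ standard Gaussian matrix lie within $\sqrt r+x$ of $\sqrt m$ with probability at least $1-2e^{-x^2/2}$ \citep[Theorem II.13]{DS}.

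\subsection{Proof of Proposition~\ref{prop:screen}}
The first lemma is a classical computation for the Gaussian channel.

\begin{lemma}\label{lem:info}
Let $\tau\ge\tau'>0$, and let $u_t\sim N(0,\tau-\tau')$ and $e_t\sim N(0,\tau')$, $t\le m$, be independent. Put $\iota=\sum_t\log\{\phi_{\tau'}(e_t)/\phi_\tau(u_t+e_t)\}$ and $\mathcal I=(m/2)\log(\tau/\tau')$. Then $Ee^{x(\iota-\mathcal I)}\le e^{x^2\mathcal I}$ for $|x|\le1$.
\end{lemma}
\begin{proof}
It suffices to take $m=1$. Then $\iota-\mathcal I=(U^2-V^2)/2$, where $U,V$ are standard normal with correlation $r=\sqrt{\tau'/\tau}$. Since $U-V$ and $U+V$ are independent, this has the law of $\sqrt{1-r^2}$ times a product of two independent standard normals. Its moment generating function is $(1-x^2+x^2r^2)^{-1/2}$. By the weighted arithmetic-geometric mean inequality, this is at most $r^{-x^2}=e^{x^2\mathcal I}$.
\end{proof}

\begin{lemma}\label{lem:cell}
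Let $\bm Z$ be an $m\times r_0$ matrix with $r_0\le q$, and let $\be\sim N(0,\tau_0\bm I_m)$ be independent of it, with $\tau_0\ge1$. There is a random variable $V\ge0$ such that, for all $\bu$ and all $\tau\ge1$,
\[
\frac m2\log\tau+\frac{\|\be-\bm Z\bu\|^2}{2\tau}\ge\frac m2\log\tau_0+\frac{\|\be\|^2}{2\tau_0}-\frac q2\log\tau_0-V ,
\]
and $Ee^{\rho V}\le2(1-\rho)^{-1-q/2}$ for $0<\rho<1$.
\end{lemma}
\begin{proof}
Condition on $\bm Z$. Let $r$ be its rank and $\bm P$ the projection on its range. Then $R_1=\|\bm P\be\|^2/\tau_0\sim\chi^2_r$ and $R_2=\|\be-\bm P\be\|^2/\tau_0\sim\chi^2_{m-r}$ are independent. Put $x=\tau_0/\tau\le\tau_0$. The first two terms on the right exceed the left side by at most
\[
\frac m2\log x+\frac{(1-x)R_2}2+\frac{R_1}2\le\frac q2\log\tau_0+W+\frac{R_1}2,
\]
where $W=\sup_{x>0}\{(m-r)\log x+(1-x)R_2\}/2$. If $m=r$ then $W=0$. Otherwise $W$ is the Cram\'er transform of the $\chi^2_{m-r}$ law evaluated at $R_2$, and Chernoff's bound for each tail gives $P(W>w)\le2e^{-w}$. Hence $Ee^{\rho W}\le2/(1-\rho)$. Take $V=W+R_1/2$ and use $Ee^{\rho R_1/2}=(1-\rho)^{-r/2}$.
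\end{proof}

Let $S^*=\bigcup_kS_k$, so that $|S^*|\le q$. Define $\tau_k(S)=1+\|(\al_k)_{S^c}\|^2$ and
\begin{align*}
\ell(S)&=\sum_k\sum_{i\in G_k\cap I}\Bigl\{\frac T2\log\tau_k(S)+\frac{\|\Y_i-\X_i(\al_k)_S\|^2}{2\tau_k(S)}\Bigr\},\\
\mathcal I(A,B)&=\sum_k\frac{|G_k\cap I|\,T}2\log\frac{\tau_k(A)}{\tau_k(B)},\qquad A\subseteq B .
\end{align*}
Both $\tau_k(S)$ and $\ell(S)$ depend on $S$ only through $S\cap S^*$.

\emph{Step 1: the gain from wrong labels and irrelevant covariates.}
Fix $(z,S)$. Split $I$ into the cells $\{i\in G_k\cap I:z_i=l\}$, of which there are at most $\bar K$ for each $k$. In such a cell, the residuals $\Y_i-\X_i(\al_k)_S$ have independent $N(0,\tau_k(S))$ entries and are independent of the columns in $S$. Applying Lemma~\ref{lem:cell} to each cell gives
\begin{equation}\label{eq:psi}
\Psi(z,S)\ge\ell(S)+(1+\xi)L|S|-\frac{\bar Kq}2\sum_k\log\tau_k(S)-V(z,S).
\end{equation}
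The cells are independent, so $E\exp\{V(z,S)/(1+\xi)\}\le e^{Cs}$. Moreover
\[
\sum_Se^{-L|S\setminus S^*|}\le2^q(1+s/p)^p\le2^qe^s,
\]
and there are at most $\bar K^N$ labellings. Apply Markov's inequality to the sum over $(z,S)$ of $\exp\{V(z,S)/(1+\xi)-L|S\setminus S^*|\}$. With probability at least $1-e^{-n}$,
\begin{equation}\label{eq:V}
V(z,S)\le(1+\xi)L|S\setminus S^*|+C(n+s)\qquad\text{for all }(z,S).
\end{equation}

\emph{Step 2: the gain from relevant covariates.}
For $A\subseteq B\subseteq S^*$, the difference $\ell(A)-\ell(B)$ is a sum over $k$ of independent variables of the form $\iota$ in Lemma~\ref{lem:info}. Taking $x=-\xi$ gives $P\{\ell(A)-\ell(B)\le(1-\xi)\mathcal I(A,B)-t/\xi\}\le e^{-t}$. There are at most $3^q$ pairs $(A,B)$. So with probability at least $1-e^{-n}$,
\begin{equation}\label{eq:gain}
\ell(A)-\ell(B)\ge(1-\xi)\mathcal I(A,B)-C(n+s)\qquad\text{for all }A\subseteq B\subseteq S^* .
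\end{equation}

\emph{Step 3: optimality of $\hat S$.}
Work on the events \eqref{eq:V} and \eqref{eq:gain}. Let $A=\hat S\cap S^*$ and $A\subseteq B\subseteq S^*$. Using the true labels with the parameters $((\al_k)_B,\tau_k(B))$ shows that $\Psi(\hat z,\hat S)\le\ell(B)+(1+\xi)L|B|$. Together with \eqref{eq:psi}--\eqref{eq:gain}, this yields
\[
(1-\xi)\mathcal I(A,B)\le(1+\xi)L|B\setminus A|+\frac{\bar Kq}2\sum_k\log\tau_k(A)+C(n+s).
\]
Since $\tau_k(S^*)=1$ and $q=o(nT)$, the middle term on the right is $o(1)\,\mathcal I(A,S^*)$. Also $n+s=o(\Lambda)$. Taking $B=S^*$ therefore gives $\mathcal I(A,S^*)=O(\Lambda)$, so the last two terms are $o(\Lambda)$. Now take $B=A\cup S_k$ and use $|G_l\cap I|\ge(1-\xi)n$. We obtain
\begin{equation}\label{eq:stable}
\sum_l\log\frac{\tau_l(A)}{\tau_l(A\cup S_k)}\le\frac{1+\xi}{(1-\xi)^2}\,b+o(\lambda)\le(1+4\xi)b+o(\lambda)\le\log H .
\end{equation}

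\emph{Step 4: the two bounds.}
All terms on the left of \eqref{eq:stable} are nonnegative, and $\tau_k(A\cup S_k)=1$. The term $l=k$ gives $\tau_k(A)\le H$, which is the first bound in \eqref{eq:hidden}.

For the second, fix $k\ne l$. Let $c_k$ and $d_k$ be the squared norms of the parts of $(\al_k)_{\hat S^c}$ inside and outside $S_k\cap S_l$, and define $c_l,d_l$ in the same way. Then $\tau_k(A)=1+c_k+d_k$ and $\tau_l(A\cup S_k)=1+d_l$. Put $\rho=(1+d_k)/(1+d_l)$. The terms $k$ and $l$ in \eqref{eq:stable} give
\[
H\ge(1+c_k+d_k)\Bigl(1+\frac{c_l}{1+d_l}\Bigr)\ge1+c_k+d_k+\rho c_l .
\]
By symmetry, $H\ge1+c_l+d_l+c_k/\rho$. Add the two inequalities and use $\rho c_l+c_k/\rho\ge2\sqrt{c_kc_l}$ to get
\[
2(H-1)\ge(\sqrt{c_k}+\sqrt{c_l})^2+d_k+d_l\ge\|(\al_k-\al_l)_{\hat S^c}\|^2 .
\]
None of the bounds above depends on the point of $\Theta$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
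\begin{lemma}\label{lem:group}
Suppose that $\Y_i=\X_i\bv_k+\be_i$ for $i\in G_k\cap I'$, where the design is fixed and the stacked errors $\be$ satisfy \eqref{eq:subg} with $\sigma^2$ replaced by $H$. Let $\mathcal U$ be a union of at most $e^\Gamma$ subspaces of dimension at most $q$, and let it contain every $\bv_k$. If $\omega\gg n+q+\Gamma$, then with probability tending to one the minimizer of \eqref{eq:group} has $\hat K\le K_0$, and for each $k$ there are an index $l(k)$ and a set $G\subseteq G_k\cap I'$ with
\[
|G|\ge n/(2J\bar K),\qquad \|\X_G(\hat\bu_{l(k)}-\bv_k)\|^2\le2\bar KH\omega .
\]
\end{lemma}
\begin{proof}
Let $\bm\psi$ be the stacked fitted mean minus the stacked true mean. Fix the fitted labels and the subspaces containing the $\hat\bu_l$. Then $\bm\psi$ lies in a fixed subspace of dimension at most $\bar Kq+1$. There are at most $\bar K^Ne^{\bar K\Gamma}$ such subspaces. By \eqref{eq:proj}, with probability tending to one the projection of $\be$ on each of them has squared norm at most $CH(n+q+\Gamma)\le H\omega/4$. On this event $2\be^\top\bm\psi\le\|\bm\psi\|^2/2+H\omega/2$.

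Comparison with the true parameters gives $\|\be-\bm\psi\|^2+\hat KH\omega\le\|\be\|^2+K_0H\omega$. Hence
\[
\|\bm\psi\|^2/2+(\hat K-K_0)H\omega\le H\omega/2 .
\]
It follows that $\hat K\le K_0$ and $\|\bm\psi\|^2\le2\bar KH\omega$. Let $l(k)$ be the most frequent fitted label in $G_k\cap I'$, and let $G$ be the members of $G_k\cap I'$ that carry it.
\end{proof}

\emph{Step 1: separation after screening.}
The hypothesis says that $\Delta^2\ge F((1+\delta)a,(1+\delta)b)$. Since $\eta=\delta/4$,
\begin{align*}
F((1+\delta)a,(1+\delta)b)-F(a+\eta\lambda,b+\eta\lambda)
&=4e^\lambda(e^{\delta\lambda}-e^{\delta\lambda/2})-2e^b(e^{\delta b}-e^{\eta\lambda})\\
&\ge4e^\lambda(e^{\delta\lambda}-e^{\delta\lambda/2})-2e^\lambda(e^{\delta\lambda}-1)\\
&=2e^\lambda(e^{\delta\lambda/2}-1)^2\ge0 .
\end{align*}
Thus $\Delta^2\ge4He^{a+\eta\lambda}-2H-2$. Condition on a screening sample for which \eqref{eq:hidden} holds, and put $\bv_k=(\al_k)_{\hat S}$. For $k\ne l$,
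\begin{equation}\label{eq:D}
\|\bv_k-\bv_l\|^2\ge\Delta^2-2(H-1)\ge D^2:=4H(e^{a+\eta\lambda}-1)\ge4\eta H\lambda .
\end{equation}
For $i\in G_k\setminus I$, the vector $\be_i=\Y_i-\X_i\bv_k$ is $N(0,\tau_k(\hat S)\bm I_T)$ with $\tau_k(\hat S)\le H$, and it is independent of the columns in $\hat S$. Conditionally on those columns, Lemma~\ref{lem:group} applies with $\Gamma=0$, because $n+s\ll\omega\ll\Lambda$. If $K_0=1$ it gives $\hat K=1$, and we are done. Assume now that $K_0\ge2$.

\emph{Step 2: accuracy of the centres.}
Let $c_0=1/(2J\bar K)$, and fix $x>0$ with $(ex)^{c_0/2}\le4^{-\bar K}$. Take $G\subseteq I'$ with $|G|\ge c_0n$, and a unit vector $\bu\in\mathcal U$. The Chernoff bound $P(\chi^2_m\le xm)\le(ex)^{m/2}$ gives
\[
P(\|\X_G\bu\|^2\le xc_0nT)\le4^{-\bar KnT}.
\]
Take a union bound over the at most $2^{\bar Kn}$ sets $G$ and over a net of the unit sphere of $\mathcal U$ with mesh $\sqrt{xc_0/\bar K}/6$ and $e^{O(q)}=e^{o(nT)}$ points. The columns of $\X_{I'}$ in $\hat S$ have spectral norm at most $3\sqrt{\bar KnT}$ with probability tending to one. Hence, with probability tending to one, $\|\X_G\bu\|^2\ge xc_0nT\|\bu\|^2/4$ for all such $G$ and all $\bu\in\mathcal U$. Lemma~\ref{lem:group} now gives
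\[
\|\hat\bu_{l(k)}-\bv_k\|^2\le R^2:=\frac{CH\omega}{nT}=o(H\lambda).
\]
By \eqref{eq:D}, $R=o(D)$, so $k\mapsto l(k)$ is injective. Since $\hat K\le K_0$, we get $\hat K=K_0$. Relabel so that $l(k)=k$.

\emph{Step 3: classification.}
Condition also on the grouping sample. Fix a held-out $i\in G_k$ and $l\ne k$. Put $\bw=\hat\bu_k-\hat\bu_l$, and write $\hat\bu_k-\bv_k=\mu\bw/\|\bw\|+\bw'$ with $\bw'$ orthogonal to $\bw$. The vectors $\bm g=\X_i\bw/\|\bw\|$ and $\bm r=\be_i-\X_i\bw'$ are independent, with laws $N(0,\bm I_T)$ and $N(0,\tau\bm I_T)$, where $\tau\le H+R^2$. With $t=\|\bw\|/2-\mu\ge D/2-2R>0$, we have
\[
\|\Y_i-\X_i\hat\bu_l\|^2-\|\Y_i-\X_i\hat\bu_k\|^2=2\|\bw\|\,(\bm r^\top\bm g+t\|\bm g\|^2).
\]
This is nonpositive with probability at most $E\exp\{-t^2\|\bm g\|^2/(2\tau)\}=(1+t^2/\tau)^{-T/2}$. Let $c_n=(1-4R/D)^2$, which tends to one from below. Using $1+c_ny\ge(1+y)^{c_n}$ for $y\ge0$, we find
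\[
1+\frac{t^2}\tau\ge\frac{1+c_n(e^{a+\eta\lambda}-1)}{1+R^2/H}\ge\exp\{c_n(a+\eta\lambda)-R^2/H\}\ge e^{a+\eta\lambda/2}.
\]
The last step holds because $(1-c_n)(a+\eta\lambda)$ and $R^2/H$ are $o(\lambda)$. Since $\lambda\ge a$ and $Ta/2=\log n$, the probability is at most $n^{-1-\eta/2}$. A union bound over $i$ and $l$ shows that the run labels all its held-out individuals correctly with probability tending to one. Every two individuals are held out together in some run, so $\hat\G=\G$ when all runs are correct. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
The \emph{block prior} with parameters $(s',M,h)$ uses $s'$ disjoint blocks of $M$ coordinates. Independently in each block, it sets one uniformly chosen coordinate to $\sqrt{h/s'}$. All other coordinates are zero. This is the prior of sparse superposition codes \citep{JB}. The next lemma is a quantitative form of the ``nothing'' phase of \citet{RXZ}, valid for every $h>0$.

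\begin{lemma}\label{lem:overlap}
Draw $\bth$ from the block prior and observe $(\bx_t,y_t)$, $t\le m$, where $y_t=\bx_t^\top\bth+\epsilon_t$ and the $\bx_t,\epsilon_t$ are independent standard Gaussian. Let $Q$ be the number of blocks in which two conditionally independent posterior draws agree. If $(m/2)\log(1+h)\le(1-\zeta)s'\log M$ with $0<\zeta<1$, then
\[
P(Q=j)\le\binom{s'}jM^{-\zeta^3j/2},\qquad 1\le j\le s' .
\]
\end{lemma}
\begin{proof}
Two posterior draws have the same joint law as the true $\bth$ and one posterior draw. Fix a set $B$ of $j$ blocks and put $\rho=j/s'$. Let
\[
Z=M^{-s'}\sum_{\bth'}\prod_t\frac{\phi_1(y_t-\bx_t^\top\bth')}{\phi_{1+h}(y_t)},
\]
where $\bth'$ runs over the support of the prior. Let $Z_B$ be the part of this sum in which $\bth'$ agrees with $\bth$ exactly in the blocks of $B$. The probability of agreement exactly in $B$ is
\[
E(Z_B/Z)\le E(Z_B/Z)^{\zeta/2}\le(EZ_B^\zeta)^{1/2}(EZ^{-\zeta})^{1/2}.
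\]
Here $Z$ is the likelihood ratio of the data with respect to the law $P_0$ under which the $y_t$ are independent $N(0,1+h)$ and independent of the covariates. Thus $EZ^{-\zeta}=E_0Z^{1-\zeta}\le1$.

Condition on $\bth$, the $y_t$, and the columns in $\supp(\bth)$. For each of the at most $M^{s'-j}$ terms of $Z_B$, we have $\bx_t^\top\bth'=\bx_t^\top\bth_B+g_t$, where $\bth_B$ is the part of $\bth$ in $B$. The $g_t$ involve only columns outside $\supp(\bth)$, so they are conditionally independent $N(0,h-\rho h)$. The conditional mean of $Z_B$ is therefore at most
\[
M^{-j}\prod_t\frac{\phi_{1+h-\rho h}(y_t-\bx_t^\top\bth_B)}{\phi_{1+h}(y_t)}=M^{-j}e^{\iota},
\]
where $\iota$ is as in Lemma~\ref{lem:info} with $\tau=1+h$ and $\tau'=1+h-\rho h$. The weighted arithmetic-geometric mean inequality gives
\begin{equation}\label{eq:conv}
1-\frac{\rho h}{1+h}\ge(1+h)^{-\rho},
\end{equation}
so that $\mathcal I\le\rho(m/2)\log(1+h)\le(1-\zeta)j\log M$. By Jensen's inequality and Lemma~\ref{lem:info},
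\[
EZ_B^\zeta\le M^{-\zeta j}e^{\zeta(1+\zeta)\mathcal I}\le M^{-\zeta^3j}.
\]
Summing over $B$ completes the proof.
\end{proof}

\emph{Step 1: the prior.}
The hypothesis says that $\Delta^2\le F((1-\delta)a,(1-\delta)b)$. Put $\zeta=\delta/2$.

Under Assumption 3(ii), let $s'=s-1$, $M=\lfloor(p-1)/(2s')\rfloor$, $1+h=e^{(1-\delta)b}$ and $1+\gamma=e^{(1-\delta)a}$. Draw $\bth_1,\bth_2$ independently from block priors on disjoint subsets of $\{2,\ldots,p\}$. Since $s'\log M\sim sL$,
\begin{equation}\label{eq:cap}
(nT/2)\log(1+h)\le(1-\zeta)s'\log M .
\end{equation}
Under Assumption 3(i), where $b=o(a)$, take instead $h=0$, $\bth_1=\bth_2=\bm0$ and $1+\gamma=e^{(1-\delta)\lambda}$. In both cases
\begin{equation}\label{eq:gam}
(T/2)\log(1+\gamma)\le(1-\zeta)\log n .
\end{equation}

Let $H_0=1+h$ and $\mu_1=-\mu_2=\sqrt{\gamma H_0}$, and put $\al_k=(\mu_k,0,\ldots,0)^\top+\bth_k$ for $k=1,2$. Then $\|\al_1-\al_2\|^2=4\gamma H_0+2h$. This equals $F((1-\delta)a,(1-\delta)b)$ under (ii) and $F((1-\delta)\lambda,0)$ under (i), so it is at least $\Delta^2$. Split the first $2n$ individuals uniformly at random into $G_1$ and $G_2$, each of size $n$. If $N\ge3n$, the others form a third group with the fixed coefficient $(\mu_1+\Delta,0,\ldots,0)^\top$. Their data carry no information and are ignored below. This prior is supported on $\Theta$ and has a fixed $K_0$.

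\emph{Step 2: a component common to both groups.}
Let $W_i$ be the pair formed by the first column of $\X_i$ and by $\Y_i$. For $i\in G_k$, its density is
\[
f_k(\bx,\by)=\prod_{t\le T}\phi_1(x_t)\,\phi_{H_0}(y_t-\mu_kx_t),
\]
whatever the value of $\bth_k$. Direct calculation gives
\[
\min(f_1,f_2)=(1+\gamma)^{-T/2}\exp(-|\mu_1\bx^\top\by|/H_0)\,\tilde f,
\]
where under $\tilde f$ the vectors $\bx\sim N(0,\bm I_T/(1+\gamma))$ and $\by\sim N(0,H_0\bm I_T)$ are independent. Under $\tilde f$, the centred variable $\mu_1\bx^\top\by/H_0$ has variance $T\gamma/(1+\gamma)\le T\log(1+\gamma)\le2\log n$. Also $E\|\by-\mu_k\bx\|^2\le2TH_0$. Let
\[
\mathcal W=\{(\bx,\by):\|\by-\mu_k\bx\|^2\le16TH_0\text{ for }k=1,2\}.
\]
By the inequalities of Markov and Chebyshev, and by \eqref{eq:gam},
\[
\int_{\mathcal W}\min(f_1,f_2)\ge\tfrac12n^{-1+\zeta}e^{-\sqrt{8\log n}}\ge\pi_n:=n^{-1+\zeta/2}.
\]
Hence there is a probability density $\nu$ supported on $\mathcal W$ with $f_k\ge\pi_n\nu$ for $k=1,2$.

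We may therefore generate the data as follows. Mark each individual independently with probability $\pi_n$. For $i\in G_k$, draw $W_i$ from $\nu$ if $i$ is marked, and from $(f_k-\pi_n\nu)/(1-\pi_n)$ otherwise. Then draw the other columns of $\X_i$ from their conditional law given $W_i$, the label and $\bth_k$.

\emph{Step 3: planting ambiguous individuals.}
Fix an integer $m_0\ge1$. In the \emph{planted model}, we choose $m_0$ members of each of $G_1$ and $G_2$ uniformly at random and force them to be marked. Given the labels, the likelihood ratio of the marks relative to the original model is
\[
\prod_{k=1}^2\binom{N_k}{m_0}\Big/\Bigl\{\binom n{m_0}\pi_n^{m_0}\Bigr\},
\]
where $N_k$ is the number of marks in $G_k$. In the original model $N_k$ is binomial with mean $n\pi_n\to\infty$, so this ratio tends to one in probability. The total variation distance between the two models thus tends to zero, and we may work in the planted model.

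Reveal the set $U$ of the $2m_0$ planted individuals and all labels outside $U$. The label vector $z$ on $U$ is then uniform over the $\binom{2m_0}{m_0}$ balanced assignments, and recovering $\G$ requires recovering $z$. The data $\mathcal D_k$ of the $n-m_0$ unplanted members of $G_k$ follow \eqref{eq:model}. The pairs $(\bth_1,\mathcal D_1)$ and $(\bth_2,\mathcal D_2)$, the variables $W_i\sim\nu$ for $i\in U$, and $z$ are mutually independent. So only columns $2,\ldots,p$ of the planted individuals can give information about $z$.

Let $P_z$ be the law of the data given $z$. Let $P_\circ$ be the law obtained by replacing those columns with independent standard Gaussian noise. It does not depend on $z$.

\emph{Step 4: $P_z$ is close to $P_\circ$.}
If $h=0$ then $P_z=P_\circ$. Otherwise, consider one period of a planted individual with label $k$, and let $y$ be its response minus $\mu_k$ times its first covariate. Given $W_i$ and $\bth_k=\bth$, Bayes' formula shows that the other covariates have density $g_{\bth}(\bx)=\phi_1(y-\bx^\top\bth)/\phi_{H_0}(y)$ relative to the standard Gaussian law.

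Suppose that $\bth$ and $\bth'$ agree in $\rho s'$ blocks, and put $r=\rho h/H_0$. For standard Gaussian $\bx$, the mean of $\phi_1(y-\bx^\top\bth)\phi_1(y-\bx^\top\bth')$ is the density at $(y,y)$ of a centred bivariate normal with variances $H_0$ and correlation $r$. Hence
\[
E_\circ(g_{\bth}\,g_{\bth'}\mid y)=(1-r^2)^{-1/2}\exp\Bigl\{\frac{ry^2}{(1+r)H_0}\Bigr\}\le H_0^{\rho(1/2+y^2/H_0)} .
\]
Here we used \eqref{eq:conv}, $1-r^2\ge1-r$ and $r\le\rho\log H_0$. Multiply over the $m_0T$ observations of the planted individuals with label $k$. Since $W_i\in\mathcal W$, the product is at most $H_0^{17m_0T\rho}$. By \eqref{eq:cap}, this is at most $M^{34m_0\rho s'/n}$.

The ratio $dP_z/dP_\circ$ is a product of two factors. The $k$th is the product of the $g_{\bth_k}$ over these observations, averaged over the posterior of $\bth_k$ given $\mathcal D_k$. The factors are independent under $P_\circ$. Writing the square of each as an average over two posterior draws gives
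\[
E_\circ(dP_z/dP_\circ)^2\le\bigl(EM^{34m_0Q/n}\bigr)^2,
\]
with $Q$ as in Lemma~\ref{lem:overlap} for $m=(n-m_0)T$. That lemma applies by \eqref{eq:cap}. Put $j_0=s'M^{-\zeta^3/4}$. For $j>j_0$ we have $\binom{s'}j\le(es'/j)^j\le(eM^{\zeta^3/4})^j$, so
\[
EM^{34m_0Q/n}\le\exp\Bigl(34m_0\frac{s'}nM^{-\zeta^3/4}\log M\Bigr)+\sum_{j\ge1}\bigl(eM^{-\zeta^3/4+34m_0/n}\bigr)^j .
\]
Since $M\to\infty$ and $s'/n\le M^{o(1)}$, the right side tends to one. Thus the $\chi^2$ divergence of $P_z$ from $P_\circ$ tends to zero for each $z$, and so does their total variation distance.

For any estimator $\tilde z$, the average over $z$ of $P_z(\tilde z=z)$ is therefore at most $\binom{2m_0}{m_0}^{-1}+o(1)$, uniformly in $\tilde z$. Let $n\to\infty$ and then $m_0\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}
Apply Lemma~\ref{lem:group} with $H=1$, $J=3$, $\bv_k=\al_k$ and $\Gamma=s(L+1)\ge\log\binom ps$. This settles the case $K_0=1$. Otherwise, since $\hat\bu_{l(k)}-\al_k$ is $2s$-sparse, Assumption 4 gives
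\[
\|\X_i(\hat\bu_{l(k)}-\al_k)\|^2\le R^2:=\frac{2\bar K\bar\kappa\,\omega}{\kappa n}=o(D_X^2)\qquad\text{for all }i,k .
\]
Hence $k\mapsto l(k)$ is injective and $\hat K=K_0$. Relabel so that $l(k)=k$.

For a held-out $i\in G_k$ and $l\ne k$, put $\bw=\X_i(\hat\bu_k-\hat\bu_l)$. This vector is independent of $\ep_i$, and $\|\bw\|\ge D_X-2R$ on the event above. If $\hat\bu_l$ fits individual $i$ at least as well as $\hat\bu_k$, then
\[
\ep_i^\top\bw/\|\bw\|\le-\|\bw\|/2+R\le-(D_X/2-2R).
\]
By \eqref{eq:subg}, this has probability at most $2\exp\{-(1-o(1))D_X^2/8\}=o(1/n)$. A union bound finishes the proof, as for Theorem~\ref{thm:upper}. \qed

\subsection{Proof of Theorem~\ref{thm:oracle}}
Since $P(\hat\G=\G)\to1$, it suffices to study \eqref{eq:refit} on a true group $G=G_k$. We need $\|\X_G\bu\|^2\ge\kappa nT\|\bu\|^2$ for all $2s$-sparse $\bu$. This is part of Assumption 4. In the Gaussian case it holds with $\kappa=1/2$ and probability tending to one, by the singular value bound and a union bound over $\binom p{2s}=e^{o(nT)}$ supports. We then condition on the design.

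Let $\bm P_S$ be the projection on the columns of $\X_G$ in $S$, and put
\[
\mathcal C(S)=\|\Y_G-\bm P_S\Y_G\|^2+33|S|\log p .
\]
For $S\ne S_k$ with $|S|\le s$, let $f=|S\setminus S_k|$, $g=|S_k\setminus S|$, $d=f+g$ and $\bm r=(\bm I-\bm P_S)\X_G\al_k$. Then $\|\bm r\|^2\ge\kappa nTg\beta_{\min}^2\ge132\,g\log p$, and
\[
\mathcal C(S)-\mathcal C(S_k)\ge\|\bm r\|^2+2\ep_G^\top\bm r-\|(\bm P_{S\cup S_k}-\bm P_{S_k})\ep_G\|^2+33(f-g)\log p .
\]
The projection in this display has rank at most $d$, and at most $p^d$ sets $S$ have a given $d$. By \eqref{eq:subg} and \eqref{eq:proj}, outside an event of probability at most $\sum_{d\ge1}2p^d(p^{-2d}+5^dp^{-3d})\to0$, every $S$ satisfies
\[
|\ep_G^\top\bm r|\le2\|\bm r\|\sqrt{d\log p},\qquad \|(\bm P_{S\cup S_k}-\bm P_{S_k})\ep_G\|^2\le24\,d\log p .
\]
It follows that
\[
\mathcal C(S)-\mathcal C(S_k)\ge\|\bm r\|^2/2-32\,d\log p+33(f-g)\log p\ge d\log p>0 .
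\]
So $S_k$ is the unique minimizer of $\mathcal C$, and $\hat\al_{G_k}=\hat\al_k^o$. \qed

\end{document}
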